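# A SHORT PROOF OF THE RADEMACHER COMPLEXITY BOUND FOR DROPOUT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the bound of Zhai & Wang (2018) on the Rademacher complexity of dropout networks, with the same hypotheses and the same constant. The *ReLU* and both terms of the cross-entropy loss come from monotone maps that commute with adding a constant. A one-line calculation shows that applying such a map to a block of coordinates cannot increase Rademacher complexity. This replaces both the scalar and the vector contraction inequality, and lets us treat the loss as one more layer. Dropout is removed beforehand by convexity. A small addition reduces the explicit depth factor from $2^L$ to at most $2\sqrt L$.

## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) regularizes a network by switching off its neurons at random. Zhai & Wang (2018) bound the Rademacher complexity of the resulting loss class in terms of the weight norms and the neuron-wise retain rates. They then use the bound as a penalty for learning those rates.

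Their proof leaves its two nonlinear steps to outside results. The activations are removed by the Ledoux–Talagrand contraction theorem. The loss, which depends on $k$ logits, is removed by a multivariate variant of the scalar contraction lemma that they do not prove. Between these steps, three versions of Rademacher complexity are used to keep track of absolute values and dropout masks.

In this paper, we derive the bound from one elementary lemma about *pooling rules*, a family of maps that includes the maximum, log-sum-exp and the selection of a coordinate. This simplifies the argument in three ways. First, the lemma is proved by choosing between two vectors according to one random sign, and no contraction theorem or Khintchine inequality is needed. Second, a hidden layer and the loss are handled by the same step, since each is controlled by a difference of two pooled sets. Third, the masks disappear before any random sign is drawn, so one notion of complexity suffices. The only results we use without proof are the inequalities of Hölder and Jensen and the estimate $\cosh t\le e^{t^2/2}$.

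Section 2 compares the argument with earlier ones. Section 3 sets up the model and states the results, and Section 4 concludes. Complete proofs are in the appendix.

## 2 RELATED WORKS

Rademacher bounds for randomly masked networks were given by Wan et al. (2013) and Gao & Zhou (2016). Zhai & Wang (2018) allow a separate retain rate for each neuron, and we keep their use of Hölder's and Jensen's inequalities on the masks. We also keep two classical steps: the induction over layers through convex hulls (Bartlett & Mendelson, 2002), and the estimate for a finite set of vectors (Massart, 2000).

Our argument differs in its treatment of the nonlinearities. The shortest route we know from published results to the stated constant uses scalar contraction for the activations (Ledoux & Talagrand, 1991; Meir & Zhang, 2003) and the vector contraction inequality of Maurer (2016) for the loss. On that route the loss costs $\sqrt2\cdot\sqrt2\cdot k$. One factor $\sqrt2$ is the Euclidean Lipschitz constant of cross-entropy, found by a gradient computation (Gonon et al., 2024). The other is the sharp constant in Khintchine's inequality (Szarek, 1976). Our lemma replaces all four of these ingredients. The sup-norm contraction inequality of Foster & Rakhlin (2019) has a better dependence on $k$, but introduces logarithmic factors.

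The lemma is itself a comparison of contraction type, and it has two close predecessors. Its proof opens as in Meir & Zhang (2003) and Maurer (2016), by freezing the other signs and taking two maximizers. Gonon et al. (2024) prove the comparison for max-pooling and other order statistics, also under a convex nondecreasing function. The case of the maximum, with its reduction to a single coordinate, should therefore be credited to them. They still use a separate contraction lemma for the *ReLU* and Maurer's inequality for the loss. Our observation is that one coordinate suffices for every pooling rule, and that this covers the activations and the loss together.

The improved depth factor in Proposition 3.3 uses the exponential-moment method of Golowich et al. (2018). It is not needed for the main theorem.

## 3 RADEMACHER COMPLEXITY OF DROPOUT NETWORKS

Let $\mathbb S=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$ be a sample with $\mathbf x_i\in\mathbb R^d$ and one-hot labels $\mathbf y_i\in\{0,1\}^k$. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_i$, and put $\|\mathbf X\|_{max}=\max_{i,t}|X_{it}|$.

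The network has widths $k^0=d,k^1,\dots,k^L=k$ and weight matrices $\mathbf W^l\in\mathbb R^{k^{l-1}\times k^l}$ with columns $\mathbf W^l_j$. For $0\le l<L$, the retain rates are $\boldsymbol\theta^l\in[0,1]^{k^l}$. The mask $\mathbf r^l$ has entries $r^l_t\sim\text{Bernoulli}(\theta^l_t)$, and all mask entries are independent. Write $\odot$ for the entrywise product, and apply $\phi(t)=\max(t,0)$ entrywise. The layers compute

$$f^1=(\mathbf r^0\odot\mathbf x)\mathbf W^1,\qquad f^l=\big(\mathbf r^{l-1}\odot\phi(f^{l-1})\big)\mathbf W^l\quad(2\le l\le L).$$

The output is the mean $f^L(\mathbf x;\mathbf W,\boldsymbol\theta)=\mathbb E_{\mathbf r}f^L(\mathbf x;\mathbf W,\mathbf r)$. It is scored by the softmax cross-entropy

$$\mathsf{loss}(z,\mathbf y)=\operatorname{lse}(z)-\langle\mathbf y,z\rangle,\qquad \operatorname{lse}(z)=\log\sum_j e^{z_j}.\tag{1}$$

### 3.1 EMPIRICAL RADEMACHER COMPLEXITY

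**Definition** For a nonempty compact set $A\subset\mathbb R^N$, let

$$\rho(A)=\mathbb E\max_{a\in A}\langle\sigma,a\rangle,$$

where $\sigma_1,\dots,\sigma_N$ are independent uniform signs. For a set $\mathbb W$ of weights, the empirical Rademacher complexity of the loss is

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)=\frac1n\,\mathbb E\sup_{\mathbf W\in\mathbb W}\sum_{i=1}^n\sigma_i\,\mathsf{loss}\big(f^L(\mathbf x_i;\mathbf W,\boldsymbol\theta),\mathbf y_i\big).$$

**Theorem 3.1** (Zhai & Wang, 2018)**.** *Let $1\le p\le\infty$ and $1/p+1/q=1$. Fix $\boldsymbol\theta$, and let $\mathbb W$ consist of the weights with $\|\mathbf W^l_j\|_p\le B^l$ for all $l$ and $j$. Then*

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\le k2^L\sqrt{\frac{2\log(2d)}{n}}\,\|\mathbf X\|_{max}\prod_{l=1}^LB^l\|\boldsymbol\theta^{l-1}\|_1^{1/q}.$$

For $q=\infty$ we set $t^{1/q}=1$ if $t>0$ and $0^{1/q}=0$. The convention $0^0=1$ would only weaken the statement.

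The proof, given in Section 5.1, accounts for each factor separately:

i: the product over layers bounds the mean scale of a masked network;

ii: each of the $L-1$ hidden layers costs a factor $2$, and so does the loss;

iii: the factor $k$ counts the logits;

iv: the remaining factor bounds the complexity of the $2d$ signed columns of $\mathbf X$.

Zhai and Wang instead charge a factor $k$ to the loss, in their Eqn. (6), and their recursion leaves one factor $2$ unused. We do not rely on that inequality.

### 3.2 POOLING RULES

**Definition** A map $P:\mathbb R^m\to\mathbb R$ is a *pooling rule* if it is nondecreasing in each coordinate and $P(u+t\mathbf 1)=P(u)+t$ for all $u\in\mathbb R^m$ and $t\in\mathbb R$.

The maps $\max$, $\operatorname{lse}$ and $\langle\mathbf y_i,\cdot\rangle$ are pooling rules. Since $u\le v+\max_j(u_j-v_j)\mathbf 1$ coordinatewise, every pooling rule satisfies

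$$P(u)-P(v)\le\max_j\,(u_j-v_j),\tag{2}$$

a familiar observation (see Crandall & Tartar, 1980). In particular, $P$ is continuous.

**Lemma 3.2.** *Let $A\subset\mathbb R^N$ be nonempty and compact, let $P$ be a pooling rule on $\mathbb R^m$ with $m\le N$, and put*

$$A'=\{(P(a_1,\dots,a_m),a_{m+1},\dots,a_N):a\in A\}.$$

*Then $\rho(A')\le\rho(A)$.*

The order of the coordinates does not affect $\rho$. By repeated use of the lemma, we may therefore pool any number of disjoint blocks, each with its own rule, without increasing $\rho$.

### 3.3 DEPENDENCE ON DEPTH

The same argument also gives a smaller bound.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1,*

$$R_{\mathbb S}(\mathsf{loss}\circ f^L)\le 2k\sqrt{\frac{2\log(2^Ld)}{n}}\,\|\mathbf X\|_{max}\prod_{l=1}^LB^l\|\boldsymbol\theta^{l-1}\|_1^{1/q}.$$

Section 5.2 contains the proof. As $\log(2^Ld)\le L\log(2d)$, the factor $2^L$ in Theorem 3.1 can be replaced by $2\sqrt L$. For a fixed architecture, this only rescales the regularizer of Zhai and Wang.

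## 4 CONCLUSION

The dropout bound needs one fact about the nonlinearities beyond the homogeneity of the *ReLU*: pooling does not increase Rademacher complexity. Applying this fact at each hidden layer and at the loss gives exactly the constant $k2^L$. The proof also covers soft labels without change, because $\langle\mathbf y,\cdot\rangle$ is a pooling rule for every probability vector $\mathbf y$.

## REFERENCES

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

Dylan J. Foster and Alexander Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Wei Gao and Zhi-Hua Zhou. Dropout Rademacher complexity of deep neural networks. *Science China Information Sciences*, 59(7):072104, 2016.

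Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-independent sample complexity of neural networks. In *Conference on Learning Theory*, 2018. arXiv:1712.06541.

Antoine Gonon, Nicolas Brisebarre, Elisa Riccietti, and Rémi Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. In *International Conference on Learning Representations*, 2024. arXiv:2310.01225.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Pascal Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9(2):245–303, 2000.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

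Nitish Srivastava, Geoffrey Hinton, Alex Krizhevsky, Ilya Sutskever, and Ruslan Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 15:1929–1958, 2014.

Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

Li Wan, Matthew Zeiler, Sixin Zhang, Yann LeCun, and Rob Fergus. Regularization of neural networks using DropConnect. In *International Conference on Machine Learning*, 2013.

Ke Zhai and Huan Wang. Adaptive dropout with Rademacher complexity regularization. In *International Conference on Learning Representations*, 2018.

## 5 APPENDIX

### 5.1 PROOF OF THEOREM 3.1

*Proof of Lemma 3.2.* Freeze the signs $\sigma_{m+1},\dots,\sigma_N$ of the coordinates shared by $A$ and $A'$. Write $G(a)=\sum_{i>m}\sigma_ia_i$ and $P(a)=P(a_1,\dots,a_m)$. Let $a\in A$ maximize $G+P$, and let $b\in A$ maximize $G-P$. By (2), some $j\le m$ satisfies $P(a)-P(b)\le a_j-b_j$.

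Now draw $\sigma_1,\dots,\sigma_m$, and set $v=a$ if $\sigma_j=1$ and $v=b$ otherwise. The other $m-1$ signs have mean zero and are independent of $v$, so

$$\frac{G(a)+P(a)}2+\frac{G(b)-P(b)}2\;\le\;\frac{G(a)+a_j}2+\frac{G(b)-b_j}2\;=\;\mathbb E\langle\sigma,v\rangle\;\le\;\mathbb E\max_{u\in A}\langle\sigma,u\rangle.$$

Averaged over the frozen signs, the left side is $\rho(A')$ and the right side is $\rho(A)$. $\square$

*Proof of Theorem 3.1.* Directly from its definition, $\rho$ is monotone under inclusion, positively homogeneous, and unchanged by taking convex hulls. Since the signs are symmetric, it also satisfies

$$\rho(U-V)=\rho(U\times V)=\rho(U)+\rho(V),\tag{3}$$

where $U-V=\{u-v:u\in U,\ v\in V\}$.

Put $M=\|\mathbf X\|_{max}$ and $C=\prod_{l=1}^LB^l\|\boldsymbol\theta^{l-1}\|_1^{1/q}$. Identify each neuron with its vector of values on the $n$ sample points. Let $A_0\subset\mathbb R^n$ be the set of columns of $\mathbf X$, and for $l\ge1$ define

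$$K_l=\operatorname{conv}(A_{l-1}\cup-A_{l-1}),\qquad A_l=\phi(K_l).$$

For $l\ge1$, both sets are compact and contain $0$.

**Dropout.** We first show that every mean logit lies in $CK_L$. Fix $\mathbf W\in\mathbb W$ and one realization of the masks, used for all sample points. Put $c_l=\prod_{s=1}^lB^s\|\mathbf r^{s-1}\|_1^{1/q}$, with $c_0=1$. The masks are binary, so Hölder's inequality gives

$$\|\mathbf r^{l-1}\odot\mathbf W^l_j\|_1\le B^l\|\mathbf r^{l-1}\|_1^{1/q}.$$

Thus, if the unmasked inputs of layer $l$ lie in $c_{l-1}A_{l-1}$, then $f^l_j\in c_lK_l$ and $\phi(f^l_j)\in c_lA_l$. The inputs of the first layer lie in $A_0$, so by induction $f^L_j\in c_LK_L$.

Independence of the masks and concavity of $t\mapsto t^{1/q}$ give $\mathbb E_{\mathbf r}c_L\le C$. Hence $\mathbb E_{\mathbf r}f^L_j$ is a nonnegative combination of points of $K_L$ with total weight at most $C$. Since $K_L$ is convex and contains $0$, this combination lies in $CK_L$.

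**Loss.** The $n\times k$ matrix of mean logits therefore belongs to the set $T=(CK_L)^k$ of matrices with all columns in $CK_L$. Form $U$ from $T$ by pooling each row with $\operatorname{lse}$. Form $V$ from $T$ by pooling row $i$ with $\langle\mathbf y_i,\cdot\rangle$, for each $i$. By (1), the vector of losses lies in $U-V$. The lemma and (3) give

$$nR_{\mathbb S}(\mathsf{loss}\circ f^L)\le\rho(U)+\rho(V)\le2\rho(T)=2kC\rho(K_L).\tag{4}$$

**Hidden layers.** Let $l\ge1$. As $0\in A_l$, we have $K_{l+1}\subseteq\operatorname{conv}(A_l-A_l)$. The set $A_l$ is obtained from $K_l\times\{0\}\subset\mathbb R^{2n}$ by pooling coordinates $i$ and $n+i$ with $\max$, for each $i$. The lemma and (3) give

$$\rho(K_{l+1})\le2\rho(A_l)\le2\rho(K_l).\tag{5}$$

**Input.** For $\lambda>0$, apply Jensen's inequality and bound the maximum over the signed columns by a sum:

$$e^{\lambda\rho(K_1)}\le\mathbb E\max_{a\in K_1}e^{\lambda\langle\sigma,a\rangle}\le2\sum_{t=1}^d\prod_{i=1}^n\cosh(\lambda X_{it})\le2d\,e^{\lambda^2nM^2/2}.\tag{6}$$

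Taking logarithms and optimizing over $\lambda$ yields $\rho(K_1)\le M\sqrt{2n\log(2d)}$. Together with (4) and (5), this gives

$$nR_{\mathbb S}(\mathsf{loss}\circ f^L)\le 2kC\cdot2^{L-1}\cdot M\sqrt{2n\log(2d)}.$$

Dividing by $n$ proves the theorem. $\square$

### 5.2 PROOF OF PROPOSITION 3.3

*Proof.* Fix $\lambda>0$ and put $Z(A)=\mathbb E\max_{a\in A}e^{\lambda\langle\sigma,a\rangle}$. Repeat the proof of Lemma 3.2 with $P=\max$, choosing $j\le m$ so that $a_j=P(a)$. Then also $b_j\le P(b)$. Jensen's inequality, applied conditionally on $\sigma_j$, gives

$$\tfrac12e^{\lambda(G(a)+P(a))}+\tfrac12e^{\lambda(G(b)-P(b))}\le\tfrac12e^{\lambda(G(a)+a_j)}+\tfrac12e^{\lambda(G(b)-b_j)}\le\mathbb E\,e^{\lambda\langle\sigma,v\rangle}.$$

Averaging over the frozen signs shows that pooling with $\max$ does not increase $Z$. In particular, $Z(A_l)\le Z(K_l\times\{0\})=Z(K_l)$.

Bounding the larger of two positive numbers by their sum, and using the symmetry of the signs, we obtain

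$$Z(K_{l+1})\le Z(A_l)+Z(-A_l)\le2Z(K_l).$$

By Jensen's inequality and (6),

$$e^{\lambda\rho(K_L)}\le Z(K_L)\le2^{L-1}Z(K_1)\le2^Ld\,e^{\lambda^2nM^2/2}.$$

Optimizing over $\lambda$ gives $\rho(K_L)\le M\sqrt{2n\log(2^Ld)}$, and (4) completes the proof. $\square$
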